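# A Fixed-Confidence Stopping Rule Based on Policy Stability for Asynchronous Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper turns a familiar heuristic, stopping Q-learning once its greedy policy no longer changes, into a rigorous selection procedure. We consider finite discounted Markov decision processes with rewards in $[0,1]$, and a window in which the step sizes and an irreducible exploration policy are held fixed. Our test checks that every state-action pair is updated often enough and that every greedy action keeps a small observable lead, linear in the step size. It accepts a suboptimal policy with probability at most $\delta$, without a model, a variance estimate, or a prior bound on gaps or mixing times. When the optimal policy is unique, with smallest gap $\Delta$, the window length that the test needs is determined by the signal-to-noise index of Shi et al. [2025], up to logarithms and an additive term of order $1/\Delta$. For fixed exploration and $\Delta\le1$, a tuning-free version stops after $\tilde O(hH^3\Delta^{-2}\log(1/\delta))$ expected transitions, where $H$ is the effective horizon and $h$ is the maximal hitting time. This is minimax optimal up to logarithms for $H\ge4$, $h\ge20H$ and $\Delta\le1/6$, although Q-learning needs order $H^4$ samples for value estimation in the worst case.

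## 1 Introduction

Data are expensive in online reinforcement learning, so a learner must decide both how to explore and when to stop. For Q-learning, a natural practice is to stop when the greedy policy has not changed for a long time. It is not clear that this is safe. The iterates are noisy, they come from one dependent trajectory, and maximization biases them by an amount that can exceed their fluctuations.

Shi et al. [2025] argue that Q-learning should be judged by its **probability of correct selection (PCS)**, and they design exploration through a signal-to-noise ratio (SNR) obtained from a Lyapunov equation. Their index is an asymptotic surrogate, and it does not tell the learner when a target PCS has been reached. Existing stopping rules use an estimated model [Al Marjani et al., 2021] or confidence bounds on value errors [Khamaru et al., 2022, Bonnerjee and Ramdas, 2026]. The value route is costly for plain Q-learning. Its sharp sample complexity for accuracy $\epsilon$ scales as $H^4/\epsilon^2$, with $H=1/(1-\gamma)$ [Li et al., 2024, Peng, 2026a], which yields $H^4/\Delta^2$ for selection with a known gap $\Delta$.

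We prove that policy stability is itself a certificate. The result holds in every finite MDP with bounded rewards, provided the step sizes and an irreducible exploration policy are frozen during the window. While a policy stays greedy at every state, Q-learning coincides with temporal-difference (TD) evaluation of that policy, so maximization adds no bias. We show that the TD path must then repeatedly cross its target, up to an observable error linear in the step size. A wrong policy therefore cannot keep its lead.

When the optimal policy is unique, we also show that the SNR index governs, from above and below, when the certificate is obtained. This gives a finite-sample meaning to the exploration objective of Shi et al. [2025]. It also yields a selection procedure with the cubic horizon dependence that is optimal for a given exploration policy. To our knowledge, this is the first such stopping rule for the plain Q-learning update.

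Several ingredients come from earlier work. Using the range of nearly median-unbiased estimates as a confidence interval is the idea of the HulC [Kuchibhotla et al., 2024]. Regeneration cycles are classical in simulation [Crane and Iglehart, 1974]. The exact linearity of Q-learning near $Q^*$ under an action gap is used by Liu [2026], and Wang [2026] bounds the last time of a wrong action. Cubic rates for TD learning are proved by Li et al. [2024] and Peng [2026b].

## 2 Methodology

Consider an MDP with $D$ state-action pairs $x=(s,a)$, rewards in $[0,1]$, and discount factor $\gamma\in(0,1)$. An exploration policy $\pi(a|s)$ generates an irreducible chain $x_t=(s_t,a_t)$ with stationary distribution $\lambda$ and maximal hitting time
$$h=\max_{x,y}\mathbb E_x\min\{t\ge1:x_t=y\}\ \ge\ 1/\lambda_{\min}.$$
With step sizes $\beta(x)\in(0,1]$, Q-learning changes only the visited entry:
$$Q_{t+1}(x_t)=Q_t(x_t)+\beta(x_t)\Big(r_t+\gamma\max_aQ_t(s_{t+1},a)-Q_t(x_t)\Big).\tag{1}$$
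For a deterministic policy $f$, let $Q^f,V^f$ be its value functions. For any table $Q$, put
$$\operatorname{gap}(Q,f)=\min_{s,\ a\ne f(s)}\{Q(s,f(s))-Q(s,a)\}.$$

A *window* consists of $T\ge10$ transitions, indexed from time $0$. The length $T$, the policy $\pi$ and the step sizes $\beta$ may depend arbitrarily on earlier data, but are fixed within the window. Let $f$ be greedy for $Q_0$. Cut the window into *cycles* at each return of the state to $s_0$; the last cycle may be incomplete. We record three statistics:

- the smallest lead, $\hat g=\min_{0\le t\le T}\operatorname{gap}(Q_t,f)$;
- the coverage, $\hat M=\min_x\beta(x)N(x)$, where $N(x)$ counts visits in the window;
- the largest value $\hat b$ of $\beta(x)\times(\text{visits to }x\text{ in one cycle})$, over all pairs and cycles.

For $\delta\in(0,1/4]$, set
$$L=3\log(4DT),\quad J=\lceil4\log(3/\delta)\rceil,\quad M=9JHL,\quad \hat R=800\,\hat bH^2L.$$
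The window is **stable** if $\hat M\ge M$ and $\hat g\ge0$. It **passes** if, in addition, $\hat g>\hat R$. The test stores $O(D)$ numbers.

**Theorem 1 (Certificate).** *Under Assumptions 1 and 2, each of the following holds with probability at least $1-\delta$, conditionally on the history before the window.*

1. *For a given $c\in\mathbb R^D$ with $\|c\|_1\le2$: if the window is stable, then $c^\top Q^f\ge\min_{0\le t\le T}c^\top Q_t-\hat R$.*
2. *If the window is stable, then $\|V^*-V^f\|_\infty\le H\hat R$. If it passes, then $f$ is the unique optimal policy.*

The assumptions are collected in Appendix C, and all proofs are in Appendix D. The margin $\hat R$ is linear in the step size, whereas the noise in the table is of the order of its square root. Thus the margin is not a confidence radius: stability accounts for the first-order noise. Some margin is needed for exact selection (Appendix A).

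Theorem 1 also covers $\epsilon$-greedy exploration in a communicating MDP, with fixed $\epsilon>0$ and ties broken in favor of the incumbent. As long as $f$ stays greedy, such a run agrees with one whose exploration is frozen at time $0$.

We next determine when the test passes. Suppose the optimal policy $a^*$ is unique. For a suboptimal pair $x=(s,a)$, let $c_x=\mathbf e_{(s,a^*(s))}-\mathbf e_x$ and $\Delta(x)=c_x^\top Q^*$, and put $\Delta=\min_x\Delta(x)$. Write
$$\eta=\min_x\beta(x)\lambda(x),\qquad w(x)=\eta/\beta(x),\qquad\chi=\max_x\lambda(x)/w(x).$$
Let $W,\Lambda,\Sigma_\xi$ be diagonal with entries $w(x)$, $\lambda(x)$ and $\operatorname{Var}(r_t+\gamma V^*(s_{t+1})\mid x_t=x)$. Let $P^*$ be the kernel on pairs under $a^*$. Following Shi et al. [2025], with their $\alpha=0$, define $\Sigma_Q$ and the inverse SNR by
$$W^{-1}\Lambda(\gamma P^*-I)\Sigma_Q+\Sigma_Q(\gamma P^*-I)^\top\Lambda W^{-1}+W^{-2}\Lambda\Sigma_\xi=0,$$
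$$\operatorname{ISNR}(\pi,w)=\max_x\frac{c_x^\top\Sigma_Qc_x}{\Delta(x)^2}.$$
We use only this definition, and not their central limit theorem.

**Theorem 2 (SNR characterization).** *Under Assumptions 1, 2, and 3, run (1) for $2T$ steps with fixed $\pi$ and $\beta$, and test the last $T$ steps. There is a universal constant $C_0$ such that:*

1. *if $\eta T\ge4M$ and $\eta^{-1}\ge C_0\big(L\operatorname{ISNR}(\pi,w)+L^2\chi hH^2/\Delta\big)$, the window passes with $f=a^*$ with probability at least $0.9$;*
2. *if the window passes with probability at least $1/2$, then $\eta^{-1}>\operatorname{ISNR}(\pi,w)/4$ and $T+h\ge M\operatorname{ISNR}(\pi,w)/8$.*

On each such instance, the required length is therefore $H\operatorname{ISNR}\log(1/\delta)$, up to logarithms and an additive term of order $\chi hH^3\Delta^{-1}\log(1/\delta)$.

## 3 Certified Q-OCBA Exploration Policy

The step sizes in Theorem 2 depend on unknown quantities. Algorithm 1 removes this dependence. It doubles the window in each stage and uses the inverse-visit-frequency weights of Shi et al. [2025], frozen within the stage. Its cost is governed by
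$$\mathcal C(\pi)=H\operatorname{ISNR}(\pi,\lambda)+\frac{hH^3}{\Delta}.\tag{2}$$

As in their Q-learning optimal computing budget allocation (Q-OCBA) algorithm, exploration may be redesigned between stages. Given a compact class $\Pi$ of fully supported policies, the *plug-in design* first spends $T$ steps estimating the model under uniform exploration. It then minimizes the estimated $\mathcal C$ over $\Pi$, choosing arbitrarily if the estimate is undefined. The second term of (2) acts as a regularizer with no hyperparameter.

**Theorem 3 (Sample complexity).** *Under Assumptions 1 and 2, Algorithm 1 returns a suboptimal policy with probability at most $\delta$, however its exploration policies are chosen. Let $\tau$ be its number of transitions. If Assumption 3 also holds, then for a universal $C$:*

1. *with a fixed exploration policy $\pi$ and $\mathcal K=\mathcal C(\pi)\log(1/\delta)$,*
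$$\mathbb E\tau\le C\mathcal K\log^4(D\mathcal K),\qquad\text{and}\qquad\mathcal C(\pi)\le\frac{4H^3}{\lambda_{\min}\Delta^2}+\frac{hH^3}{\Delta};$$
2. *with the plug-in design and $\mathcal K=\min_{\pi\in\Pi}\mathcal C(\pi)\log(1/\delta)$, we have $\mathbb E\tau\le C\mathcal K\log^4(D\mathcal K)+T_0$, where $T_0$ depends on the MDP and $\Pi$ but not on $\delta$.*

In both cases the algorithm terminates almost surely, and its PCS is at least $1-\delta$. Replacing the design step by a neural proxy can affect the stopping time, but not the error bound. For $\Delta\le1$ we have $\mathcal C(\pi)\le5hH^3/\Delta^2$, which is optimal in the following sense.

**Theorem 4 (Lower bound).** *Let $H\ge4$, $h\ge20H$, $\Delta\le1/6$ and $\delta\le1/4$. There are two MDPs with gaps at least $\Delta$, and hitting times at most $h$ under uniform exploration, with the following property. Every procedure that observes the uniformly explored trajectory and errs with probability at most $\delta$ on both has*
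$$\mathbb E\tau\ge C^{-1}hH^3\Delta^{-2}\log(1/\delta).$$

The gain over value estimation can be unbounded. Appendix A gives an instance on which, for fixed $\gamma$ and $\delta$, Algorithm 1 stops after $\tilde O(1/\Delta)$ transitions, while value accuracy $\Delta$ requires $\Omega(1/\Delta^2)$.

The certificate requires stability at all states, and termination is not guaranteed under ties. Theorem 2 characterizes the cost of this test; we do not claim instance optimality among all algorithms. The constants are not optimized.

## A Example Details

**The margin cannot be dropped.** Take one state, where action 1 pays $p$ and action 2 pays a Bernoulli$(2p)$ reward. Start from the zero table. Until action 2 pays, $Q_t(1)$ is nondecreasing and $Q_t(2)\le Q_t(1)$. For fixed $T$ and $p\to0$, the wrong action thus stays greedy with probability tending to one.

**Selection can precede value accuracy.** Take two states that alternate under both actions, and let $\Delta\le1/2$. The rewards are $\Delta$ and $0$ at state 1, and Bernoulli$(1/2)$ and $0$ at state 2. Use uniform exploration and $w=\lambda$.

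The contrast $c$ at state 1 satisfies $c^\top P^*=0$ and $\Sigma_\xi c=0$, so the Lyapunov equation gives $c^\top\Sigma_Qc=0$. The other gap is $1/2$, so Lemma 1 gives $\mathcal C(\pi)=O(H^3/\Delta)$. In contrast, estimating $Q^*$ within $\Delta$ determines the Bernoulli mean within $2\Delta$. Doing so uniformly near mean $1/2$ takes $\Omega(\Delta^{-2})$ samples.

## B Algorithms

**Algorithm 1** Certified Q-OCBA Policy

**Input:** discount factor $\gamma$, error level $\delta\le1/4$, and an initial table in $[0,H]^D$.

**For** $j=4,5,\dots$:

1. Set $T=2^j$, and compute $L,J,M$ with $\delta/j^2$ in place of $\delta$.
2. Choose an exploration policy $\pi$ from the available data.
3. Follow $\pi$ for $T$ steps, count the visits $N_0(x)$, and set $\beta(x)=\min\{1,8M/N_0(x)\}$, with $\beta(x)=1$ if $N_0(x)=0$.
4. Follow $\pi$ for $2T$ more steps, updating the table by (1).
5. If the window formed by the last $T$ steps passes, return its greedy policy.

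## C Assumptions

**Assumption 1.** *The MDP is finite with at least two actions. Given $x_t$, the pair $(r_t,s_{t+1})$ has a fixed law independent of the past, with $r_t\in[0,1]$. The initial table lies in $[0,H]^D$.*

**Assumption 2.** *Every exploration policy used induces an irreducible chain on the state-action pairs.*

**Assumption 3.** *The optimal action is unique at every state.*

All iterates then remain in $[0,H]^D$. Aperiodicity is not needed.

## D Lemmas, Propositions, and Proofs

Throughout, $\|\cdot\|$ is the sup norm or its induced matrix norm, $C$ denotes universal constants, and $c$ is a vector with $\|c\|_1\le2$. Since $D\ge2$ and $T\ge10$, we have $L>13$ and $DTe^{-L}\le1/25600$.

Fix a deterministic policy $f$. Let $y_t=(s_{t+1},f(s_{t+1}))$, and let $P^f$ be the kernel from $x_t$ to $y_t$. By TD$(f)$ we mean update (1) with the maximum replaced by $Q_t(y_t)$. It agrees with Q-learning whenever $f$ is greedy. The noise
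$$\xi_t=r_t+\gamma Q^f(y_t)-Q^f(x_t)$$
satisfies $|\xi_t|\le H$, and has conditional mean zero and conditional variance $\sigma^2(x_t)$. Define
$$A_\beta=\operatorname{diag}(\beta\lambda)(\gamma P^f-I),\quad G_\beta=\operatorname{diag}(\beta\sqrt\lambda\,\sigma),\quad\Sigma_\beta=\int_0^\infty e^{uA_\beta}G_\beta^2e^{uA_\beta^\top}du.$$
Then $A_\beta\Sigma_\beta+\Sigma_\beta A_\beta^\top+G_\beta^2=0$. For $f=a^*$ this gives $\Sigma_\beta=\eta\Sigma_Q$.

**Lemma 1 (Covariance).** *Every entry of $\Sigma_\beta$ is at most $H^2\|\beta\|$ in absolute value. If $\|\beta/\beta_0-1\|\le\theta\le1$, then*
$$\sqrt{c^\top\Sigma_\beta c}\le\sqrt{c^\top\Sigma_{\beta_0}c}+C\theta H^2\sqrt{\|\beta_0\|}.$$

*Proof.* The matrices $e^{uA_\beta}$ are nonnegative and substochastic, and
$$\int_0^\infty e^{uA_\beta}\operatorname{diag}(\beta\lambda)\,du=(I-\gamma P^f)^{-1}.\tag{3}$$
We use a total-variance bound in the style of Azar et al. [2013]. Convexity gives $(r+\gamma v)^2\le H+\gamma v^2$, so $\sigma^2\le H\mathbf 1-(I-\gamma P^f)(Q^f)^2$. Hence
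$$\Sigma_\beta(x,x)\le\|\beta\|\,[(I-\gamma P^f)^{-1}\sigma^2](x)\le H^2\|\beta\|.$$
Cauchy–Schwarz bounds the other entries.

For the second claim, let $Y$ be the stationary solution of $dY=A_\beta Y\,du+G_\beta\,d\mathcal W$, where $\mathcal W$ is a Brownian motion. Define $Y^0$ with $\beta_0$ and the same $\mathcal W$. Their covariances are $\Sigma_\beta$ and $\Sigma_{\beta_0}$, and
$$Y_0-Y_0^0=\int_{-\infty}^0e^{-uA_{\beta_0}}\big[(A_\beta-A_{\beta_0})Y_u\,du+(G_\beta-G_{\beta_0})\,d\mathcal W_u\big].$$
By (3) and Minkowski's inequality, each coordinate of the first integral has $L^2$ norm at most $2\theta H\cdot H\sqrt{2\|\beta_0\|}$. For the second, the bound is $\theta H\sqrt{\|\beta_0\|}$. □

Extend the trajectory indefinitely under $\pi$. Its cycles from $s_0$ are i.i.d., with some mean length $\ell$. Let $u_i(x)$ be $\beta(x)$ times the number of visits to $x$ in cycle $i$, and put
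$$B_i=\|u_i\|,\qquad\kappa=\mathbb Eu_i=\ell\beta\lambda.$$
By the strong Markov property, the number of visits to $x$ in a cycle that visits $x$ is geometric on $\{1,2,\dots\}$. Denote its mean by $m(x)$, and let $b_*=\max_x\beta(x)m(x)$.

**Lemma 2 (Visits).** *The following hold.*

1. *For $b\ge b_*$ and integers $p\ge1$: $\|\beta\|,\|\kappa\|\le b$, $\ \mathbb Eu_i(x)^p\le p!\,b^{p-1}\kappa(x)$, and $\mathbb P(B_i>bz)\le De^{1-z}$ for $z\ge0$.*
2. *$b_*\le2\chi h\eta$, for every $s_0$.*
3. *From any start, the count $N_t(x)$ over $t$ steps satisfies $\mathbb EN_t(x)\le\lambda(x)(t+h)$. For a universal $C_1$, if $\theta=C_1\sqrt{hL/t}\le1/2$, then $|N_t(x)/(\lambda(x)t)-1|\le\theta$ with probability at least $1-4e^{-L}$.*

*Proof.* A geometric variable of mean $m$ has $p$-th rising factorial moment $p!\,m^p$, and exceeds $mz$ with probability at most $e^{1-z}$. This proves statement 1.

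We next use the occupation identity [Aldous and Fill, 2002, Chapter 2]: if the chain starts at $x$ and is at $x$ at an integrable stopping time $S\ge1$, its expected number of visits to $x$ before $S$ is $\lambda(x)\mathbb ES$. Take $S$ to be the first visit to $x$ at or after the first positive time at which the state is $s_0$. This gives $m(x)\le2h\lambda(x)$, and statement 2. Taking the first visit at or after time $t$ gives the bound on $\mathbb EN_t(x)$, because starting at $x$ maximizes this mean.

Let $R$ be the first positive hitting time of $x$. From $R^p\le p\sum_{j<R}(R-j)^{p-1}$ and the Markov property, induction gives $\mathbb E_yR^p\le p!\,h^{p-1}\mathbb E_yR$. Bernstein's inequality [Boucheron et al., 2013, Theorem 2.10] then shows that the time $t_j$ of the $j$-th visit satisfies
$$|t_j-j/\lambda(x)|\le C\big(\sqrt{jhL/\lambda(x)}+hL\big)$$
with probability at least $1-2e^{-L}$. Apply this with $j=\lceil(1\pm\theta)\lambda(x)t\rceil$, using $1/\lambda(x)\le h$. □

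In Lemmas 3–6, $b$ is a deterministic number satisfying
$$b\ge\max\{b_*,1/T\},\qquad\varepsilon:=\sqrt{bHL}\le1/5.\tag{4}$$
Put $A=\ell A_\beta=\operatorname{diag}(\kappa)(\gamma P^f-I)$ and $\Phi=I+A$. The matrix $\Phi$ is nonnegative, and $(I-\Phi)\mathbf 1=\kappa/H$. Therefore
$$\|\Phi\|=1-\kappa_{\min}/H,\qquad\sum_{j\ge0}\Phi^j\kappa=H\mathbf 1.\tag{5}$$
Write $\mathbb E_i$ for expectation given the first $i$ cycles.

**Lemma 3.** *Let $U_i\in\mathbb R^D$ be determined by the first $i$ cycles, with $|U_i|\le au_i$ componentwise for a constant $a>0$. For each $n$, with probability at least $1-2De^{-L}$,*
$$\Big\|\sum_{i\le n}\Phi^{n-i}(U_i-\mathbb E_{i-1}U_i)\Big\|\le3a\varepsilon.$$

*Proof.* Fix a coordinate, and let $\omega_i$ be the corresponding row of $\Phi^{n-i}$. It has total mass at most one, so Jensen's inequality and Lemma 2 give
$$\mathbb E_{i-1}|\omega_iU_i|^p\le a^pp!\,b^{p-1}\omega_i\kappa.$$
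Expanding the exponential, for $|\theta|ab\le1/2$,
$$\log\mathbb E_{i-1}e^{\theta\omega_i(U_i-\mathbb E_{i-1}U_i)}\le2\theta^2a^2b\,\omega_i\kappa.$$
By (5), these bounds sum to at most $2\theta^2a^2bH$. Apply Chernoff's bound with $\theta=\pm a^{-1}\sqrt{L/(2bH)}$, which (4) permits. □

Let $e_n$ be the TD$(f)$ table after $n$ cycles minus $Q^f$, for a deterministic initial table in $[0,H]^D$. Define
$$\zeta_i(x)=\beta(x)\sum_{t\in\text{cycle }i:\ x_t=x}\xi_t,\qquad Z_{k,n}=\sum_{i=k+1}^n\Phi^{n-i}\zeta_i.$$
The $\zeta_i$ are i.i.d., and $\|\zeta_i\|\le HB_i$. By optional stopping, they have mean zero and covariance $\Gamma=\ell G_\beta^2$.

**Lemma 4 (Linearization).** *Suppose $\|\Phi^ke_0\|\le H\varepsilon^2$. With probability at least $0.999$, we have $B_i\le bL$ for all $i\le2T$, and*
$$\|e_n-\Phi^{n-k}e_k-Z_{k,n}\|\le28H\varepsilon^2\qquad\text{for all }k\le n\le2T.$$

*Proof.* Let
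$$F_i(x)=\beta(x)\sum_{t\in\text{cycle }i:\ x_t=x}\big(\gamma e_{i-1}(y_t)-e_{i-1}(x)\big).$$
Then $\mathbb E_{i-1}F_i=Ae_{i-1}$ and $|F_i|\le2\|e_{i-1}\|u_i$. The vector $\zeta_i+F_i$ is the total update in cycle $i$ computed with the table frozen at the start of the cycle. Every TD error has absolute value at most $H$, so $|\zeta_i+F_i|\le Hu_i$, and the table moves by at most $HB_i$ during the cycle. Consequently,
$$e_i=\Phi e_{i-1}+\zeta_i+(F_i-\mathbb E_{i-1}F_i)+\rho_i,\qquad|\rho_i|\le2HB_iu_i.\tag{6}$$

For every $n\le2T$, apply Lemma 3 to the three sequences
$$u_i,\qquad\zeta_i+F_i,\qquad F_i\mathbf 1\{i>k,\ \|e_{i-1}\|\le4H\varepsilon\},$$
with $a=1$, $H$ and $8H\varepsilon$, respectively. Also require $B_i\le bL$ for $i\le2T$. The total failure probability is at most $18DTe^{-L}<0.001$.

The first application and (5) give $\|\sum_i\Phi^{n-i}u_i\|\le2H$, and thus $\|\sum_i\Phi^{n-i}|\rho_i|\|\le4H\varepsilon^2$. Unrolling (6) from $0$ and using the second application gives, for $n\ge k$,
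$$\|e_n\|\le H\varepsilon^2+3H\varepsilon+4H\varepsilon^2\le4H\varepsilon.$$
The indicator in the third sequence is therefore one for $k<i\le2T$. Unrolling (6) from $k$ leaves an error of at most $24H\varepsilon^2+4H\varepsilon^2$. □

**Lemma 5.** *The variance $v_n=\operatorname{Var}(c^\top Z_{k,k+n})$ satisfies*
$$c^\top\Sigma_\beta c-4bH^2\|\Phi^n\|^2\le v_n\le c^\top\Sigma_\beta c+16b^2H^3.$$

*Proof.* The Lyapunov equation gives $\Gamma=\Sigma_\beta-\Phi\Sigma_\beta\Phi^\top+A\Sigma_\beta A^\top$. Write $q(z)=z\Sigma_\beta z^\top$ for a row vector $z$. Telescoping yields
$$v_n=q(c^\top)-q(c^\top\Phi^n)+\sum_{j<n}q(c^\top\Phi^jA).$$
By Lemma 1, $0\le q(z)\le bH^2\|z\|_1^2$. Moreover, $\|c^\top\Phi^jA\|_1\le2|c|^\top\Phi^j\kappa$. Each of these numbers is at most $4b$, and by (5) they sum to at most $4H$. □

**Lemma 6 (Crossing).** *Let $k=\lceil HL/\kappa_{\min}\rceil\le T$. From any initial table in $[0,H]^D$,*
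$$\mathbb P\Big(c^\top e_{2k}\le-\tfrac12\sqrt{c^\top\Sigma_\beta c}+200bH^2L\Big)\ge\tfrac14.$$

*Proof.* By (4) and (5), $\|\Phi^k\|\le e^{-L}\le b\le\varepsilon^2$. Put $X=c^\top Z_{k,2k}$ and $v=\operatorname{Var}X$. Lemma 4 gives $|c^\top e_{2k}-X|\le58bH^2L$ with probability at least $0.999$. Lemma 5 gives $\sqrt v\ge\sqrt{c^\top\Sigma_\beta c}-2bH$.

Now $X$ is a sum of $k$ independent centered variables $d_i$ with $|d_i|\le2HB_i$. Let $z=2bHL$. Integrating the tail bound in Lemma 2 gives
$$\mathbb E[(B_i/b)^3;\,B_i>bL]\le2eDL^3e^{-L}.$$
Hence $\sum_i\mathbb E|d_i|^3\le zv+z^3$.

The Berry–Esseen theorem bounds the Kolmogorov distance between $X/\sqrt v$ and a standard normal by $\sum_i\mathbb E|d_i|^3/v^{3/2}$ [Shevtsova, 2010]. If $\sqrt v\ge40z$, it gives
$$\mathbb P(X\le-\sqrt v/2)\ge0.308-0.026>0.28.$$
If $\sqrt v<40z$, Cantelli's inequality gives $\mathbb P(X\le\sqrt v)\ge1/2$. In both cases, $X\le-\sqrt v/2+60z$ with probability at least $0.28$. The three error terms total at most $(58+1+120)bH^2L$. □

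**Proposition 1.** *For any $c$ fixed at the start of a window, the following event has conditional probability at most $\delta$: the window is stable, $\hat R<2H$, and*
$$\min_{0\le t\le T}c^\top Q_t>c^\top Q^f-\tfrac12\sqrt{c^\top\Sigma_\beta c}+\hat R.$$

*Proof.* Call the event $E$. We may assume $\beta(x)\ge1/T$ for all $x$, since otherwise $\hat M<M$. On $E$ we have $\hat bHL<1/400$. We split $E$ into three parts.

*The cycles look too short.* Suppose $\hat b<b_*/4$, and let $x$ attain $b_*$. Since $\hat M\ge M$ and $\hat b\le1$, at least $M\ge J+1$ cycles of the window visit $x$. The first $J$ of these are complete, and each has fewer than $m(x)/4$ visits. These counts are i.i.d. geometric with mean $m(x)$, so this part has probability at most $4^{-J}$.

On the rest of $E$, $\hat b\ge b_*/4$. That rest is empty unless $b_*HL<1/100$, so we may assume (4) with $b=b_*$. Let $k=\lceil HL/\kappa_{\min}\rceil$.

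*The coverage looks too large.* Suppose the window has fewer than $2Jk$ complete cycles, and let $x$ attain $\kappa_{\min}$. Then $\sum_{i\le2Jk}u_i(x)\ge M$. Lemma 2 gives $\mathbb Ee^{u_i(x)}\le e^{2\kappa_{\min}}$, and $k\kappa_{\min}\le2HL$. This part therefore has probability at most $e^{8JHL-M}\le e^{-J}$.

*The path never crosses.* In the remaining part, the window contains $J$ consecutive blocks of $2k$ cycles, so we may assume $k\le T$. Run TD$(f)$ from $Q_0$ along the extended trajectory. On $E$, it equals the Q-learning path throughout the window, because $f$ stays greedy. Since $\hat R\ge200b_*H^2L$, the event of Lemma 6 fails at the end of every block. That lemma applies to the TD$(f)$ path conditionally on the past at the start of each block. This part thus has probability at most $(3/4)^J$.

The total is at most $3(3/4)^J\le\delta$. □

**Proof of Theorem 1.** Statement 1 is automatic when $\hat R\ge2H$, and otherwise follows from Proposition 1. For statement 2, take $c$ to be a contrast attaining $\operatorname{gap}(Q^f,f)$. This contrast is determined at time $0$, so no union bound over policies is needed. Outside an event of probability $\delta$, stability implies
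$$\operatorname{gap}(Q^f,f)\ge\hat g-\hat R\ge-\hat R.$$
Then $V^f+H\hat R$ is a supersolution of the Bellman optimality equation, and so it dominates $V^*$. If the window passes, the gap is positive. In that case $f$ is strictly greedy for its own values, and is the unique optimal policy. □

**Proof of Theorem 2.** For statement 1, put $b=2\chi h\eta$. The hypotheses give $b\ge1/T$ and $bH^2L^2\le2\Delta/C_0$. Since $\Delta\le H$, Lemma 2 shows that (4) holds for every starting state once $C_0$ is large.

Let $\tilde Q_t$ be TD$(a^*)$ started from $Q^*$ and driven by the same $2T$ transitions. Apply Lemma 4 with $k=0$. On its event, each summand of $-c_x^\top Z_{0,n}$ is at most $z=2bHL$. Truncating the summands from above at $z$ leaves their means nonpositive and does not increase their second moments. The one-sided Bernstein inequality therefore gives
$$-c_x^\top Z_{0,n}\le\sqrt{2v_nL}+zL$$
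for all suboptimal $x$ and $n\le2T$, outside a further event of probability $2DTe^{-L}$. Entries move by at most $HbL$ within a cycle. With Lemma 5, for all $t\le2T$,
$$c_x^\top\tilde Q_t\ge\Delta(x)-\sqrt{2L\eta\,c_x^\top\Sigma_Qc_x}-CbH^2L^2\ge\tfrac34\Delta(x).$$
Thus $a^*$ stays greedy for $\tilde Q_t$, and $\tilde Q_t$ is itself a Q-learning path.

Each half of the run contains at least $M$ disjoint intervals of length $\lceil2/\eta\rceil$. By Lemma 2, outside an event of probability $8DTe^{-L}$, every pair is visited at least $1/\beta(x)$ times in each interval. In particular, $\hat M\ge M$.

The sup distance between two Q-learning paths on the same data never increases. Over one of these intervals, each entry keeps weight at most $e^{-1}$ on its old value, so the distance is multiplied by at most
$$e^{-1}+(1-e^{-1})\gamma\le1-\frac1{2H}.$$
Throughout the second half,
$$\|Q_t-\tilde Q_t\|\le He^{-M/(2H)}\le Hb\le\Delta/8.$$
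Hence $f=a^*$ and $\hat g\ge\Delta/2$. Finally, $\hat b\le bL$ outside an event of probability $3DTe^{-L}$, and then $\hat R\le800bH^2L^2<\Delta/2$. The failure probabilities sum to less than $0.1$.

For statement 2, suppose $\eta\operatorname{ISNR}\ge4$. Then some $c_x$ has $c_x^\top Q^*\le\frac12\sqrt{\eta\,c_x^\top\Sigma_Qc_x}$. Condition on the first half of the run. If $f=a^*$, a pass implies the event of Proposition 1 for $c_x$, because $\hat R<\hat g\le H$. If $f\ne a^*$, Theorem 1 applies. In either case, a pass has probability at most $\delta<1/2$. This proves the first inequality.

For the second, apply Markov's inequality and Lemma 2 to a pair attaining $\eta$. This gives $1/2\le\mathbb P(\hat M\ge M)\le\eta(T+h)/M$. □

**Proof of Theorem 3.** The error bound follows from Theorem 1 and $\sum_{j\ge4}\delta/j^2<\delta$. For $w=\lambda$, Lemma 1 gives $c_x^\top\Sigma_Qc_x\le4H^2/\lambda_{\min}$, which bounds $\mathcal C(\pi)$.

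Consider a stage with
$$T\ge C_2ML^2\big(\operatorname{ISNR}(\pi,\lambda)+hH^2/\Delta\big),\tag{7}$$
where $C_2$ is a large universal constant. Put $\eta_0=8M/T$, $\beta_0=\eta_0/\lambda$ and $\theta=C_1\sqrt{hL/T}$. Then $\theta\le1/2$ and $\|\beta_0\|\le h\eta_0\le1/2$.

With probability at least $0.99$, all counts $N_0(x)$ have relative error at most $\theta$. The cap on $\beta$ is then inactive, and
$$\|\beta/\beta_0-1\|\le2\theta,\qquad\chi\le3,\qquad\tfrac23\eta_0\le\eta\le2\eta_0.$$
Since $\theta^2\le Ch\eta_0$, Lemma 1 yields
$$\eta\operatorname{ISNR}(\pi,w)\le2\eta_0\operatorname{ISNR}(\pi,\lambda)+C(h\eta_0H^2/\Delta)^2.$$
So (7) implies both hypotheses of Theorem 2.1. The stage passes with conditional probability at least $0.89$.

Condition (7) holds in every stage with $T\ge T_*:=C\mathcal K\log^4(D\mathcal K)$. Stage lengths double, so summing a geometric series gives $\mathbb E\tau\le CT_*$.

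For the plug-in design, $\mathcal C$ depends on the MDP only through its transition probabilities and finitely many moments of $(r_t,s_{t+1})$. Near the true values, $a^*$ is unchanged and all policies in $\Pi$ remain irreducible. Thus $\mathcal C$ is positive and jointly continuous in the policy and these parameters.

The estimates are consistent from every starting state, and $\Pi$ is compact. Hence there is $T_1$, independent of $\delta$, such that for $T\ge T_1$ the chosen policy satisfies $\mathcal C(\pi)\le2\min_\Pi\mathcal C$ with conditional probability at least $0.99$. Every stage with $T\ge\max\{T_1,CT_*\}$ then passes with conditional probability at least $0.88$, and the same summation applies. □

**Proof of Theorem 4.** Let $h_0=h/5\ge4H$ and $z=24\Delta/H\le1$. There are four states, and the chain starts at state 0.

- At state 0, the two actions pay $1/4$ and $0$. Both move to state 1 with probability $1/h_0$, and otherwise stay.
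- At state 1, both actions pay $0$. One leads to state 2 and the other to state 3.
- At state $i\in\{2,3\}$, action *keep* pays $1$, moves to state 0 with probability $\theta_i$, and otherwise stays. Action *quit* pays $0$ and moves to state 0.

The first MDP has $(\theta_2,\theta_3)=(1/H,(1+z)/H)$, and the second swaps these values.

Under uniform exploration, a tour from state 0 through state 1 and back has mean length at most $h_0+3$. It contains any given pair with probability at least $1/4$. All hitting times are therefore at most $4+4(h_0+3)\le h$.

Consider the policy that takes reward $1/4$ at state 0, moves toward the smaller $\theta_i$, and keeps. Its values satisfy $(1-\gamma)V(0)\le1/4+H/h_0\le1/2$ and
$$V(i)-V(0)=\frac{1-(1-\gamma)V(0)}{1-\gamma+\gamma\theta_i},\qquad i=2,3.$$
Its gap is $1/4$ at state 0, and at least $1/2$ at states 2 and 3. At state 1 it is
$$\gamma|V(2)-V(3)|\ge\gamma^2zH/12\ge\Delta.$$
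This policy is thus optimal, and the two MDPs have different optimal actions at state 1.

Only *keep* transitions distinguish the two MDPs. Each contributes Kullback–Leibler divergence at most $2z^2/H=1152\Delta^2/H^3$. A departure from state 0 is followed by at most one *keep* in expectation before the return to state 0. The expected number of departures before $\tau$ is at most $\mathbb E\tau/h_0$. If $\mathbb E\tau<\infty$, the chain rule and data processing, as in Kaufmann et al. [2016], give
$$\frac{\mathbb E\tau}{h_0}\cdot\frac{1152\Delta^2}{H^3}\ge\operatorname{kl}(1-\delta,\delta)\ge\log\frac1{2.4\,\delta},$$
where $\operatorname{kl}$ is the Bernoulli divergence. For $\delta\le1/4$, the right side is at least $\frac13\log(1/\delta)$. □
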